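# Sharp Capacity of ReLU Networks with N Neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, including the leading constant, how much a ReLU network with $N$ neurons can store when its feedforward wiring is unrestricted. First, its VC dimension on $\mathbb R^d$ is asymptotic to $N^3/6+dN^2/2$, uniformly in $d$. Second, memorization has a sharp threshold. Any $m$ well-separated points with arbitrary binary labels can be fitted by $(1+o(1))(6m)^{1/3}$ neurons, and almost all labelings need this many when $d=o(m^{1/3})$. We also locate the threshold for random points in high dimension. Third, approximating a Hölder ball to accuracy $\varepsilon$ takes $(1+o(1))(6H_\varepsilon)^{1/3}$ neurons, where $H_\varepsilon$ is its metric entropy. In particular, the optimal error for 1-Lipschitz functions on $[0,1]$ is asymptotic to $6/N^3$.

**Keywords:** ReLU network, VC dimension, memorization, metric entropy.

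## 1. Introduction

The number of neurons is a basic measure of the size of a neural network. What a network of given size can express has been studied from three directions.

- *VC dimension*: A ReLU architecture with $W$ weights, $L$ layers and $N$ neurons has VC dimension $O(WL\log W)$ and $O(WN)$, and some architectures reach $\Omega(WL\log(W/L))$ [4]. These results build on [5, 11, 12]. Since $W=O(N^2+dN)$, they give the upper bound $O(N^3+dN^2)$. For layered threshold networks, a related notion of capacity is known up to constant factors [3].
- *Memorization*: One can fit $m$ points in general position with $O(\lceil m/d\rceil)$ neurons [6, 7], and any $m$ distinct points with $O(\sqrt m)$ neurons [28]. Separated points need only sublinearly many weights [18], in fact $\tilde O(\sqrt m)$ [23]. The corresponding trade-off between width and depth is given in [24].
- *Approximation*: Functions of Hölder smoothness $s$ on $[0,1]^d$ can be approximated to accuracy $\varepsilon$ by $\tilde O(\varepsilon^{-d/(2s)})$ neurons. These constructions are optimal up to logarithms in the number of weights, or in the product of width and depth [15, 20, 26, 27]. See also [17].

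Thus i) the known optimality statements concern weights or rectangular architectures, and do not settle what a budget of neurons can achieve; and ii) they determine at most an order of growth. Simpler models have sharp answers. A perceptron stores asymptotically $2d$ random labels [8], and almost every Boolean function of $n$ variables needs asymptotically $2^n/n$ binary gates [16].

We therefore ask: 1) *what is the exact asymptotic VC dimension of ReLU networks with $N$ neurons?* and 2) *is this capacity available on given data and on classical function classes, or only on specially chosen points?*

Both questions lead to the same storage problem. A two-layer lookup selects one weight by its row and column [20, 28]. Bit extraction then reads the digits of that weight [5], which can be done by iterating the sawtooth map [22]. With links between neurons of the same layer, each iteration costs a single neuron [10, 14]. Combining these parts gives cubic growth, but separate groups of neurons for rows, columns and iterations store at most $N^3/27$ bits. We let almost every neuron take all three roles, depending on the input. This stores one bit for almost every triple of neurons, and we prove that no network does asymptotically better. Our contributions are as follows.

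- **The VC dimension.** We prove upper and lower bounds that agree up to a factor $1+O(\sqrt{\log N/N})$ in every input dimension.
- **Sharp memorization thresholds.** In low dimension, the full capacity is attained on every well-separated data set. In high dimension, it is attained on random data.
- **Sharp approximation constants.** For Hölder balls of every smoothness, the optimal number of neurons is asymptotically determined by the metric entropy.

To our knowledge, none of these leading constants was known. Our networks have dense wiring and high-precision weights, so they do not improve the weight counts of [23, 26].

| Quantity | Earlier upper bound | Asymptotic value |
|---|---|---|
| VC dimension of $N$ neurons | $O(N^3+dN^2)$ [4] | $N^3/6+dN^2/2$ (Theorem 3.1) |
| Neurons for $m$ separated points, $d=o(m^{1/3})$ | $O(\sqrt m)$ [28] | $(6m)^{1/3}$ (Theorem 4.1) |
| Neurons for $m$ random points, $m^{1/3}\ll d\ll m/\log^2m$ | $O(\min\{m/d,\sqrt m\})$ [7, 28] | $(2m/d)^{1/2}$ (Theorem 4.2) |
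| Neurons for a Hölder ball | $\tilde O(\varepsilon^{-d/(2s)})$ [15, 27] | $(6H_\varepsilon)^{1/3}\asymp\varepsilon^{-d/(3s)}$ (Theorem 5.1) |

*Table 1. Earlier bounds, expressed in neurons, and the values proved here.*

## 2. Notation and Definition

We use the following notation.

- $\sigma(t)=\max\{t,0\}$, logarithms are to base 2, and $[r]=\{0,\dots,r-1\}$.
- $\mathbf 1[\cdot]$ is an indicator, $\{t\}$ is the fractional part of $t$, and $A\sim B$ means $A/B\to1$.
- $\mathcal C(N,d)=N^3/6+dN^2/2$.

**Definition 2.1 (Networks).** A network with $N$ neurons on $\mathbb R^d$ computes
$$z_j=\sigma\Big(\langle a_j,x\rangle+b_j+\sum_{i<j}w_{ij}z_i\Big),\qquad j=1,\dots,N,$$
with arbitrary real parameters. Its outputs are affine functions of $(x,z_1,\dots,z_N)$. We write $\mathcal N_{N,d}$ for the class of scalar functions obtained in this way.

This class contains every feedforward ReLU architecture with at most $N$ hidden neurons, including those with skip connections or intra-layer links. Affine maps cost no neurons, and neuron counts add under composition.

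**Definition 2.2 (Sawtooth).** Let $g(y)=2y-4\sigma(y-\tfrac12)$. Let $g_k$ be its $k$-fold composition, with $g_0$ the identity.

For $y\in[0,1]$ and $k\ge1$ we have $g_k(y)=g(\{2^{k-1}y\})$. The function $g_k$ costs $k$ neurons, as in [14, proof of Lemma 3.1].

**Definition 2.3 (Labelings).** A function $\Phi$ *realizes* labels $y_1,\dots,y_m\in\{0,1\}$ on points $x_1,\dots,x_m$ if $\mathbf 1[\Phi(x_r)>0]=y_r$ for all $r$. It *interpolates* them if $\Phi(x_r)=y_r$ for all $r$. The VC dimension of a class is the largest size of a point set on which it realizes every labeling. The *aspect ratio* of a finite set is its diameter divided by its smallest pairwise distance.

**Definition 2.4 (Hölder ball).** Let $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. The class $\mathcal F_{s,d}$ consists of all $f\in C^k([0,1]^d)$ such that
$$|\partial^\nu f(0)|\le1\quad(|\nu|\le k),\qquad |\partial^\nu f(x)-\partial^\nu f(y)|\le\|x-y\|_\infty^\alpha\quad(|\nu|=k).$$
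Its entropy $H_\varepsilon$ is the logarithm of the least number of continuous functions forming an $\varepsilon$-net for it in the uniform norm. We write $N_\varepsilon$ for the least $N$ such that every $f\in\mathcal F_{s,d}$ is uniformly within $\varepsilon$ of a member of $\mathcal N_{N,d}$.

Three elementary operations will be used throughout.

- *Thresholds.* If $v$ takes finitely many values on the inputs considered, then $\mathbf 1[v>t]=(\sigma(v-t)-\sigma(v-t-\gamma))/\gamma$ for small $\gamma>0$. Hence $O(r)$ neurons suffice for a step function with $r$ steps, for the binary digits of $\lfloor v\rfloor\in[2^r]$, or for a Boolean circuit of size $r$. The parity of $r$ bits is the last digit of their sum and costs $O(\log r)$ neurons.
- *Gates.* If $w\in\{0,1\}$ and $|v|\le\Xi$, then $wv=\sigma(v-\Xi(1-w))-\sigma(-v-\Xi(1-w))$.
- *Maxima.* We have $\max\{u,v\}=u+\sigma(v-u)$.

## 3. VC Dimension of Networks with N Neurons

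**Theorem 3.1 (Main Result 1).** *As $N\to\infty$, uniformly in $d\ge1$,*
$$\operatorname{VCdim}(\mathcal N_{N,d})=\Big(1+O\big(\sqrt{\log N/N}\big)\Big)\Big(\frac{N^3}6+\frac{dN^2}2\Big).$$

The formula has a simple interpretation. Neuron $j$ has $d+j$ parameters, each parameter holds one bit for every later neuron, and $\sum_j(d+j)(N-j)\sim\mathcal C(N,d)$. Lemma 3.2 gives the upper bound. Lemmas 3.3 and 3.4 give the construction, which is also used in Sections 4 and 5.

### 3.1. Counting Sign Patterns

We use the following form of Warren's bound [2, Theorem 8.3]. If $p_1,\dots,p_R$ are polynomials of degree at most $D$ in $P\le R$ real variables, then $(\mathbf 1[p_r>0])_{r\le R}$ takes at most $2(2eRD/P)^P$ values. Earlier proofs apply this bound once per layer [4, 5] or once to the whole network [4, 11]. We apply it to blocks of intermediate length.

**Lemma 3.2.** *Fix $(x_r,t_r)\in\mathbb R^d\times\mathbb R$ for $1\le r\le m$, and put $\Lambda=\log\big(4e(N+1)\max\{1,m/d\}\big)$. If $\Lambda\le N$, then the number $\Pi$ of vectors $(\mathbf 1[\Phi(x_r)>t_r])_{r\le m}$ with $\Phi\in\mathcal N_{N,d}$ satisfies*
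$$\log\Pi\le\big(1+O(\sqrt{\Lambda/N})\big)\,\mathcal C(N,d).$$

*Proof.* Regard the output as unit $N+1$, with pre-activation $\Phi(x_r)-t_r$ at the $r$-th point. The *state* of a unit at a point records whether its pre-activation is positive. The first $j$ units have $P_j=dj+j(j+1)/2$ parameters.

Let $B=\lceil\sqrt{N\Lambda}\rceil$, and fix the states of the first $j$ units at all points. Choose a point, an integer $1\le h\le B$, and states of units $j+1,\dots,j+h-1$ at that point. These choices express the pre-activation of unit $j+h$ as a polynomial of degree at most $N+1$ in the first $P_{j+B}$ parameters. In the last block we add dummy variables if needed.

Fewer than $m2^B$ polynomials arise. Their signs determine, unit by unit, all states in the block. Apply Warren's bound with $R=\max\{m2^B,P_{j+B}\}$, repeating polynomials if necessary. Since $P_{j+B}\ge d$, the fixed states have at most $2^{(B+\Lambda)P_{j+B}}$ extensions to the block.

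Now multiply over the $\lceil(N+1)/B\rceil$ blocks. The sequence $P_j$ is increasing and $\sum_{j<n}P_j\le\mathcal C(n,d)$, so
$$\log\Pi\le(B+\Lambda)\sum_{i=1}^{\lceil(N+1)/B\rceil}P_{iB}\le\Big(1+\frac\Lambda B\Big)\sum_{j<N+2B}P_j\le\Big(1+\frac\Lambda B\Big)\Big(1+\frac{2B}N\Big)^3\mathcal C(N,d).\qquad\square$$

### 3.2. Storing Bits in a Shared Sawtooth

Fix $q\ge3$. We use $q^2$ *memory neurons*, indexed in lexicographic order by pairs $(t,p)\in[q]^2$. We call $t$ the block and $p$ the position. The stored data are:

- a number $\theta_{ij}\in[0,1]$ for all indices $i,j$ with $i$ in an earlier block than $j$;
- an affine function $\lambda_j:\mathbb R^d\to\mathbb R$ for every index $j$.

A *query* is a tuple $(i,j,c,x)$, where $x\in\mathbb R^d$ and
$$i=(a,a'),\qquad j=(b,b'),\qquad -1\le a<b<c<q,\qquad a',b'\in[q],$$
with $a,b,c$ integers. Its *seed* is $\theta_{ij}$ if $a\ge0$, and $\lambda_j(x)$ if $a=-1$.

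**Lemma 3.3.** *Fix the stored data, a finite set of queries with seeds in $[0,1]$, and $\gamma>0$. There is a network with $q^2+O(q)$ neurons whose output on each of these queries is within $\gamma$ of $g_{q(c-b-1)}(\mathrm{seed})$. The implied constant is absolute.*

*Proof.* Let $\chi=\mathbf 1[a\ge0]$. With $O(q)$ neurons, compute the indicators of all values of $a$, of $c$, and of the pair $(b,\chi)$. Also compute $a'^2$ and $b'^2$, which are step functions. Then use gates to form the products of $\mathbf 1[a=t]$ with $a',a'^2$ and of $\mathbf 1[b=t]$ with $b',b'^2$, for all $t\in[q]$. Call all these quantities the *controls*.

For a small $\eta>0$, put $\rho=\eta^{2b+2-\chi}$. For each index $l=(t,p)$, both $\mathbf 1[t>b]\rho$ and
$$\omega_l=\mathbf 1[t<b]-\mathbf 1[t=a]+\mathbf 1[t=a](p-a')^2+\mathbf 1[t=b](p-b')^2$$
are affine in the controls. The number $\omega_l$ is a nonnegative integer. It vanishes exactly when $l=i$, $l=j$, or $t>b$.

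Starting from $S_0=0$, define
$$
\begin{aligned}
D_l&=\eta^{2t+1}\sum_{r\text{ in blocks before }t}\theta_{rl}z_r+\eta^{2t+2}\lambda_l(x),\\
z_l&=\sigma\Big(S_t-2\sum_{p'<p}z_{(t,p')}-\mathbf 1[t>b]\,\rho\,2^{-p-1}+\mathbf 1[t=a]+D_l-\Xi\,\omega_l\Big),\\
S_{t+1}&=\mathbf 1[t=b]\sum_p z_{(t,p)}+\mathbf 1[t>b]\,2^q\Big(S_t-2\sum_p z_{(t,p)}\Big).
\end{aligned}
$$
Each $z_l$ is one neuron, and each $S_{t+1}$ needs two gates.

For fixed $\eta$, take $\Xi$ and the gate constants sufficiently large. There are finitely many queries, so induction along the neurons shows that the network then follows this recursion with $z_l=0$ whenever $\omega_l\ge1$. We analyze the resulting values as $\eta\to0$. The constants in $O(\eta)$ may depend on everything except $\eta$. All values remain bounded, again by induction.

*Blocks $t\le b$.* Here $S_t=0$, and only $z_i$ and $z_j$ can be nonzero. If $a\ge0$, then $z_i=1+O(\eta)$ and
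$$z_j=\sigma\big(\eta^{2b+1}\theta_{ij}z_i+\eta^{2b+2}\lambda_j(x)\big).$$
If $a=-1$, then $z_j=\sigma(\eta^{2b+2}\lambda_j(x))$. In both cases,
$$S_{b+1}/\rho=z_j/\rho=\mathrm{seed}+O(\eta).$$

*Blocks $t>b$.* Here $D_l=O(\eta^{2b+3})=O(\rho\eta)$, so the data stored in these blocks are negligible at the scale $\rho$. For $0\le p\le q$, put
$$y_p=\frac{2^p}\rho\Big(S_t-2\sum_{p'<p}z_{(t,p')}\Big).$$
Then $z_{(t,p)}=\rho2^{-p}\sigma(y_p-\frac12+O(\eta))$, and therefore
$$y_{p+1}=2y_p-4\sigma\big(y_p-\tfrac12+O(\eta)\big)=g(y_p)+O(\eta).$$
Since $y_0=S_t/\rho$ and $y_q=S_{t+1}/\rho$, we obtain
$$S_c/\rho=g_{q(c-b-1)}(\mathrm{seed})+O(\eta).$$

Finally, $q$ gates select $S_c$. Another $2q$ gates, one for each value of $(b,\chi)$, divide it by $\rho$. A sufficiently small $\eta$ gives the claim. $\square$

**Lemma 3.4.** *For any words $w_{b+1},\dots,w_{q-1}\in\{0,1\}^q$, there is a seed $y\in(0,1)$ such that*
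$$w_c=\big(\mathbf 1[g_p(y')>\tfrac12]\big)_{p\in[q]}$$
*whenever $b<c<q$ and $y'$ is sufficiently close to $g_{q(c-b-1)}(y)$.*

*Proof.* Concatenate the words into bits $u_0,\dots,u_{k-1}$, and set $y_k=1/2$. Going backwards, set $y_r=y_{r+1}/2$ if $u_r=0$, and $y_r=1-y_{r+1}/2$ if $u_r=1$. Then $y_r\in(0,1)$ and $g(y_r)=y_{r+1}$. Moreover, $y_r<1/2$ if $u_r=0$ and $y_r>1/2$ if $u_r=1$. Take $y=y_0$ and use the continuity of $g$. $\square$

Thus, for small $\gamma$, a further $O(q)$ neurons turn the output of Lemma 3.3 into the exact word $w_c$.

*Proof of Theorem 3.1.* For the upper bound, take a shattered set of size $m=\min\{\operatorname{VCdim},\lceil2\mathcal C(N,d)\rceil\}$. Then $m/d\le N^3$, so Lemma 3.2 gives
$$m\le\big(1+O(\sqrt{\log N/N})\big)\mathcal C(N,d).$$
For large $N$ this is below $2\mathcal C(N,d)$, so $m$ is the VC dimension.

For the lower bound, consider the points $x=(u,\xi)\in\mathbb R\times\mathbb R^{d-1}$ of the following form. The binary digits of the integer $u$ list $a+1,a',b,b',c$, as in a query, and a position $p\in[q]$. If $a\ge0$, then $\xi=0$. If $a=-1$, then $a'=0$ and $\xi$ is a standard basis vector. The number of these points is
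$$q^3\binom q3+(d-1)q^2\binom q2.\tag{1}$$

Put $\lambda_j(x)=\sum_r y_{rj}\xi_r$. The seeds $\theta_{ij}$ and $y_{rj}$ can be chosen independently of each other. Given a labeling, choose them by Lemma 3.4 so that bit $p$ of word $c$ is the label of the corresponding point. Decoding $u$, applying Lemma 3.3, reading the word and selecting bit $p$ takes $q^2+O(q)$ neurons.

We may therefore take $q=\sqrt N-O(1)$. Then (1) equals $(1-O(N^{-1/2}))\,\mathcal C(N,d)$. $\square$

**Remark.** Strictly layered networks cannot reach this constant. If edges join only consecutive layers, the graph is bipartite, so the first $j$ units have at most $j^2/4+(d+1)j$ parameters. There are at most $2^N$ choices of layer sizes. For $d=o(N)$, the proof of Lemma 3.2 therefore bounds their VC dimension by $(1+o(1))N^3/12$.

## 4. Memorization of Labeled Points

In both theorems below, $\delta\in(0,1)$ is fixed and $N\to\infty$. The dimension and the data may vary with $N$.

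**Theorem 4.1 (Main Result 2).** *Let $S$ be a set of $m$ points in $\mathbb R^d$.*

*(i) If $m\le(1-\delta)N^3/6$ and $S$ has aspect ratio $2^{o(N)}$, then for large $N$ every labeling of $S$ is interpolated by a member of $\mathcal N_{N,d}$.*

*(ii) If $m\ge(1+\delta)\mathcal C(N,d)$, then $\mathcal N_{N,d}$ realizes at most a fraction $2^{-(\delta-o(1))\mathcal C(N,d)}$ of the labelings of $S$.*

**Theorem 4.2 (Main Result 3).** *Suppose that $\log d=o(N)$ and $m\le(1-\delta)\mathcal C(N,d)$. Fix any $m$ labels, and draw the $m$ points independently and uniformly from $[0,1]^d$. With probability tending to one, uniformly in the labels, some member of $\mathcal N_{N,d}$ interpolates them.*

The two parts of Theorem 4.1 match when $d=o(N)$. For example, every Boolean function of $n$ variables is computed by $(1+o(1))(6\cdot2^n)^{1/3}$ neurons, and almost all need this many. Some separation assumption is necessary, since badly spaced points can require $\Omega(m)$ parameters [21]. Theorems 4.1(ii) and 4.2 together place the threshold for random points with random labels at $\mathcal C(N,d)$.

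Put $M=q^2\binom q3$, so that $M\le q^5$ and $qM\sim q^6/6$. Lemma 4.3 turns the construction of Section 3 into a table of $M$ words. Lemma 4.4 lets the data use nearly all of its bits. It follows the method of storing labels as solutions of linear systems over $\mathbb F_2$ [9, 19]. It also uses projection to a line [18, 23] and the powering construction of [1].

**Lemma 4.3.** *A network with $O(q)$ neurons maps $[M]$ bijectively onto the triples $(i,j,c)$ of queries with $a\ge0$. Consequently, every table $[M]\to\{0,1\}^q$ is computed by $q^2+O(q)$ neurons.*

*Proof.* Each $u\in[M]$ has a unique representation
$$u=(qa'+b')\binom q3+\binom c3+\binom b2+a,\qquad a',b'\in[q],\quad 0\le a<b<c<q.$$
Recover $a',b',c,b$ greedily, in this order. At each stage, the recovered number and the amount subtracted are step functions of the current remainder, with at most $q$ steps. The final remainder is $a$. The second assertion follows from Lemmas 3.3 and 3.4. $\square$

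**Lemma 4.4.** *Fix $\delta\in(0,1)$ and let $q$ be large. Let $S\subset\mathbb R^d$ have $m\le(1-\delta)qM$ points and aspect ratio $\Delta\le2^{q^2}$. Then $O(\log\Delta+q\log^2q)$ neurons compute maps $A:S\to[M]$ and $h:S\to\mathbb F_2^q$ such that, on each fiber of $A$, the vectors $h(x)$ are linearly independent.*

*Proof.* We may assume $m\ge2$. Note that $m\le q^6$.

*Keys.* Let $v$ be a standard Gaussian vector. For distinct $x,x'\in S$, the ratio $|\langle v,x-x'\rangle|/\|x-x'\|_2$ lies outside $[m^{-2},m]$ with probability at most $2/m^2$. By a union bound, some $v$ works for all pairs. Hence an affine function maps $S$ into $[0,m^3\Delta]$ with gaps at least 1.

Extract the $O(\log(m\Delta))=O(q^2)$ binary digits of its integer part. A combination of these digits with independent uniform coefficients from $[q^{12}]$ takes equal values on a given pair with probability at most $q^{-12}$. So some such combination is an injective key $u:S\to[q^{15}]$. Extract the digits of $u$ as well.

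*Addresses.* Choose a prime $p\in(q^{15},2q^{15}]$ and a uniformly random polynomial $P$ of degree at most 11 over $\mathbb F_p$. Put
$$A(x)=(P(u(x))\bmod p)\bmod M.$$
These addresses are 12-wise independent. The size $Y$ of a given fiber has mean $\mu\le m(1/M+1/p)\le(1-\delta)q+1$.

Expand $\mathbb E(Y-\mu)^{12}$ in centered indicators. Every term in which some point occurs exactly once vanishes. The other terms involve at most six points, and summing over each point contributes a factor at most $\mu$. Thus the moment is $O(q^6)$, and Markov's inequality gives
$$\Pr[Y>(1-\delta/2)q]=O_\delta(q^{-6}).$$
Since $M\le q^5$, some $P$ gives all fibers size at most $(1-\delta/2)q$. A Boolean circuit of size $(\log q)^{O(1)}$ computes $A$ from the digits of $u$.

*Vectors.* Identify $\mathbb F_2^q$ with the field $\mathbb F_{2^q}$, and put $h(x)=\zeta^{u(x)}$ for some $\zeta\ne0$. A linear dependence in a fiber makes $\zeta$ a root of the nonzero polynomial $\sum_{x\in T}X^{u(x)}$, where $T$ is a nonempty subset of that fiber. Together these polynomials have at most
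$$q^5\,2^{(1-\delta/2)q}\,q^{15}<2^q-1$$
roots. Choose $\zeta$ outside them.

To compute $h(x)$, start from 1 and multiply by $\zeta^{2^r}$ whenever digit $r$ of $u(x)$ is 1. There are $O(\log q)$ steps. Each is a fixed $\mathbb F_2$-linear map, consisting of $q$ parities, followed by $O(q)$ gates. The cost is $O(q\log^2q)$. $\square$

*Proof of Theorem 4.1.* For (i), take
$$q=\big\lfloor\sqrt{(1-\delta/6)N}\big\rfloor.\tag{2}$$
Since $(1-\delta/6)^3>1-\delta/2$, we have $m\le(1-\delta/2)qM$ for large $N$. Apply Lemma 4.4 with $\delta/2$ in place of $\delta$. By linear independence, there is a table $w:[M]\to\mathbb F_2^q$ such that the label of every $x\in S$ is
$$\langle w(A(x)),h(x)\rangle\bmod2.\tag{3}$$
Lemma 4.3 implements this table, and (3) costs another $O(q)$ neurons. The total is $q^2+o(N)\le N$.

For (ii), restrict to $\lceil(1+\delta)\mathcal C(N,d)\rceil$ of the points. By Lemma 3.2, at most $2^{(1+o(1))\mathcal C(N,d)}$ of their labelings are realized. $\square$

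*Proof of Theorem 4.2.* By adding points, assume $m=\lfloor(1-\delta)\mathcal C(N,d)\rfloor$. With probability at least $1-1/m$, the first coordinates are pairwise at least $m^{-3}$ apart. Their aspect ratio is then $2^{o(N)}$. If $d<\sqrt N$, then $\mathcal C(N,d)\sim N^3/6$, and Theorem 4.1(i), with $\delta/2$, applies to these coordinates. So assume $d\ge\sqrt N$, and take $q$ as in (2).

*Routing.* For $j=(b,b')$, put $k_j=q(q-b-2)$. Call $j$ *useful* if $k_j\ge\sqrt{N\log d}$. This cutoff is $o(N)$, and every useful index satisfies $\log d=o(k_j)$, uniformly in $j$.

Create a group with quota $Q_j=dk_j$ for each useful $j$, and one further group $*$ with quota $Q_*=qM$. The total quota satisfies $Q\sim\mathcal C(q^2,d)$. Since $\mathcal C(q^2,d)\ge(q^2/N)^3\mathcal C(N,d)$, we have $m\le(1-\delta/2)Q$ for large $N$.

Partition $[0,1]$ into one interval of length $Q_*/Q$ and one interval of length $qQ_j/Q$ for each block of useful indices. The first coordinate of a point selects group $*$ or a block $b$. In the latter case, the second coordinate selects $b'$ through $q$ equal intervals. This routing costs $O(q)$ neurons.

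Each group size is binomial, with mean at most $1-\delta/2$ times its quota, and every quota is at least $N$. By Chernoff's inequality, with probability $1-o(1)$ every group has size at most $1-\delta/4$ times its quota. Condition on values of the first two coordinates for which this bound and the separation above both hold.

*Fitting group $j$.* Write $k=k_j$, and let $m_j$ be the size of the group. Let $V$ consist of the vectors
$$v=(0,0,1,v_4,\dots,v_d),\qquad v_r\in\big[\lfloor2^{k-1}/d\rfloor\big].$$
Then $\log|V|\ge(d-3)(k-2-\log d)=(1-o(1))dk$. For $v\in V$, the function $\lambda_j(x)=2^{1-k}\langle v,x\rangle$ maps the cube into $[0,1]$, and
$$g_k(\lambda_j(x))=g(\{\langle v,x\rangle\}).$$
Let $E_v$ be the event that, at every point of the group, this value lies strictly on the side of $1/2$ prescribed by the label.

Distinct $v,v'\in V$ are linearly independent integer vectors. Hence $(\{\langle v,x\rangle\},\{\langle v',x\rangle\})$ is uniform on the unit square, because all its nonconstant Fourier coefficients vanish. The events $E_v$ are therefore pairwise independent, each with probability $2^{-m_j}$. Chebyshev's inequality gives
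$$\Pr[\text{no }E_v\text{ occurs}]\le2^{m_j}/|V|\le2^{-(\delta/4-o(1))dk}.$$
By a union bound, with probability $1-o(1)$ a suitable $\lambda_j$ exists for every useful $j$. Set the other $\lambda_j$ to zero.

*Assembly.* Use a single copy of the network in Lemma 3.3. A point in group $j$ makes the query $((-1,0),j,q-1,x)$ and compares the answer with $1/2$. The points in group $*$ are handled as in (3), by applying Lemma 4.4 with $\delta/4$ to their first coordinates. They use only the seeds $\theta_{ij}$, which are still free. Gates select the appropriate query and output. The total is $q^2+o(N)\le N$ neurons. $\square$

## 5. Approximation of Hölder Functions

**Theorem 5.1 (Main Result 4).** *For every $s>0$ and $d\ge1$ there is a constant $\kappa_{s,d}\in(0,\infty)$ such that, as $\varepsilon\to0$,*
$$\frac{N_\varepsilon^3}6\sim H_\varepsilon\sim\kappa_{s,d}\,\varepsilon^{-d/s}.$$
*Consequently,*
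$$\sup_{f\in\mathcal F_{s,d}}\ \inf_{\Phi\in\mathcal N_{N,d}}\|f-\Phi\|_\infty\sim\Big(\frac{6\kappa_{s,d}}{N^3}\Big)^{s/d}.$$
*For $s=d=1$, the right-hand side is $6/N^3$.*

We use two results of Kolmogorov and Tikhomirov [13]: $H_\varepsilon\asymp\varepsilon^{-d/s}$ in general, and $H_\varepsilon\sim1/\varepsilon$ for $s=d=1$. We also use the fact that a fixed monomial can be approximated on $[0,1]^d$ within $\gamma<1/2$ by $O(\log(1/\gamma))$ neurons [25].

The proof encodes $f$ on small cells by an optimal net. Local Taylor polynomials are stored by their increments, as in [13, 27]. Cell boundaries are often handled by several shifted copies of the whole network [15], which would lose the constant. We instead leave thin corridors between large groups of cells and treat the corridors with much smaller networks. Lemma 5.2 supplies the tables, Lemma 5.3 joins the local approximants, and Lemma 5.4 gives the construction.

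**Lemma 5.2.** *If $m\to\infty$ and $1\le B\le(\log m)^{O(1)}$, then every table $[m]\to\{0,1\}^B$ is computed by $(1+o(1))(6mB)^{1/3}$ neurons.*

*Proof.* Take the least $q$ with $M\lfloor q/B\rfloor\ge m$. Then $q\ge m^{1/6}$, so $B=o(q)$ and $q^6\sim6mB$. Pack $\lfloor q/B\rfloor$ entries into each word of Lemma 4.3. A Boolean circuit of size $(\log m)^{O(1)}$ divides the address by $\lfloor q/B\rfloor$. The quotient selects a word, and the remainder selects the entry with $O(q)$ neurons. $\square$

**Lemma 5.3.** *Let $f,\Phi_1,\dots,\Phi_n$ and $G_1,\dots,G_n\ge0$ be continuous on $[0,1]^d$, where only the $G_r$ need be nonnegative. Suppose that the zero sets of the $G_r$ cover the cube, and that $|\Phi_r-f|\le\varepsilon$ wherever $G_r=0$. For every $\varepsilon'>\varepsilon$ and all large $\Xi$,*
$$\big\|\max_r(\Phi_r-\Xi G_r)-f\big\|_\infty\le\varepsilon'.$$

*Proof.* At each point some $G_r$ vanishes, so the maximum is at least $f-\varepsilon$. On the compact set where $\Phi_r\ge f+\varepsilon'$, the function $G_r$ is bounded away from zero. Hence $\Phi_r-\Xi G_r\le f+\varepsilon'$ everywhere for large $\Xi$. $\square$

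**Lemma 5.4.** *There is a constant $C_0=C_0(s,d)$ with the following property. Fix $\varepsilon_0,\delta\in(0,1)$, and put $R=H_{\varepsilon_0}+C_0\log(2/(\delta\varepsilon_0))$. As $J\to\infty$, every $f\in\mathcal F_{s,d}$ is approximated within $(1+4\delta)\varepsilon_0J^{-s}$ by a network with at most $(1+o(1))(6RJ^d)^{1/3}$ neurons, uniformly in $f$.*

*Proof.* Put $\ell=\lceil\log^2J\rceil$. After increasing $J$ by a factor $1+o(1)$, assume that $\ell+1$ divides $J$. A *cell* is a cube $(v+[0,1]^d)/J$ with $v\in[J]^d$. An *array* is a family of cubes $(v+[0,L]^d)/J$, where $v$ ranges over a product of finite arithmetic progressions of integers, each with difference greater than $L$.

The main array has $L=\ell$ and consists of all $v\in[J]^d$ whose coordinates are multiples of $\ell+1$. Each remaining cell has a coordinate congruent to $\ell$ modulo $\ell+1$. Sort these cells by that coordinate and by the parities of the others. This covers them by $d2^{d-1}$ arrays with $L=1$, each containing $\Theta(J^d/\ell)$ cubes. We treat every array in three steps.

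*Locating the cube.* After an affine change, each coordinate $t$ of a point of the array lies in $[a,a+1-\gamma]$ for some $a\in[n]$. Here $n\le J$ and $\gamma\in(0,1)$ depend only on the progression. For $n\le2^r$, the leading binary digit of $a$ is
$$w=\min\big\{1,\ \sigma(t-2^{r-1}+\gamma)/\gamma\big\}.$$
Subtract $2^{r-1}w$ and repeat. This takes $O(\log J)$ neurons. The corner of the cube and its rank in the array are affine in the digits.

For an arbitrary input, let $a$ be the number formed from the computed digits, which always lie in $[0,1]$. Let $G$ be the sum of $\min\{w,1-w\}$ over all digits, plus the sum over all coordinates of
$$\sigma(a-n+1)+\sigma(a-t)+\sigma(t-a-1+\gamma).$$
Then $G\ge0$, and $G$ vanishes exactly on the cubes of the array.

*Encoding.* Fix an $\varepsilon_0$-net of $\mathcal F_{s,d}$ of minimal size. For a cell $v$, put $f_v(y)=J^sf((v+y)/J)$, and let $P_v$ be its Taylor polynomial of degree $k$ at 0. Then $f_v-P_v\in\mathcal F_{s,d}$. Record the index of a net element within $\varepsilon_0$ of it, using $\lceil H_{\varepsilon_0}\rceil$ bits.

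Round the coefficients of $P_v$ to multiples of $\tau=\delta\varepsilon_0/\binom{k+d}d$. The resulting polynomial $\tilde P_v$ is within $\delta\varepsilon_0$ of $P_v$ on $[0,1]^d$.

Order the $L^d$ cells of a cube so that consecutive cells $v,v'$ are adjacent, using the same order in every cube. By Taylor's theorem, the coefficients of
$$\tilde P_{v'}(y)-\tilde P_v(y+v'-v)$$
are $O_{s,d}(1)$. They are multiples of $\tau$, because $v'-v$ is an integer vector. Record them in binary, using $O_{s,d}(\log(2/\tau))$ bits per cell. The first polynomial has coefficients $O(J^s)$ and takes $O(\log J)$ bits.

For a suitable $C_0$, each cube thus has a word of $B\le RL^d+O(\log J)$ bits. Lemma 5.2 retrieves this word from the rank of the cube.

*Decoding.* Consider each of the $L^d$ cell positions within a cube. The local coordinate $y=Jx-v$ is affine in $x$ and in the computed digits. In terms of the retrieved bits $w_1,\dots,w_B$,
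$$\tilde P_v(y)=T_0(y)+\sum_{r=1}^Bw_rT_r(y),$$
where the $T_r$ are fixed polynomials of degree at most $k$ with coefficients of size $J^{O(1)}$. Approximate the monomials with $O(\log J)$ neurons, and multiply by the bits using gates. This evaluates $\tilde P_v$ within $\delta\varepsilon_0$.

The finitely many net elements can be approximated within $\delta\varepsilon_0$ by networks of size independent of $J$, and gates select the recorded one. Add the two parts and multiply by $J^{-s}$. The result is within $(1+3\delta)\varepsilon_0J^{-s}$ of $f$ on the zero set of
$$G+\sum_{r=1}^d\big(\sigma(-y_r)+\sigma(y_r-1)\big).$$
Over all arrays and cell positions, these zero sets cover $[0,1]^d$. Lemma 5.3 joins the approximants with error at most $(1+4\delta)\varepsilon_0J^{-s}$.

It remains to count neurons. The main table holds at most $(1+o(1))RJ^d$ bits, so it costs at most $(1+o(1))(6RJ^d)^{1/3}$ neurons. Each other table holds $O(J^d\log J/\ell)=o(J^d)$ bits and costs $o(J^{d/3})$ neurons. Everything else costs $(\log J)^{O(1)}$ neurons. $\square$

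*Proof of Theorem 5.1.* Put $\kappa=\liminf_{\varepsilon\to0}\varepsilon^{d/s}H_\varepsilon\in(0,\infty)$. Apply Lemma 5.4 with $J=\lceil((1+4\delta)\varepsilon_0/\varepsilon)^{1/s}\rceil$ to get
$$\limsup_{\varepsilon\to0}\varepsilon^{d/s}\frac{N_\varepsilon^3}6\le\big((1+4\delta)\varepsilon_0\big)^{d/s}\Big(H_{\varepsilon_0}+C_0\log\frac2{\delta\varepsilon_0}\Big).$$
Let $\varepsilon_0\to0$ along a sequence attaining $\kappa$, and then let $\delta\to0$. This gives
$$\limsup_{\varepsilon\to0}\varepsilon^{d/s}N_\varepsilon^3/6\le\kappa.\tag{4}$$

For the converse, fix $\delta\in(0,1)$. The functions in $\mathcal F_{s,d}$ are bounded by a common constant $C$ and are uniformly Hölder continuous. Choose a regular grid with $\varepsilon^{-O(1)}$ points such that each of them oscillates by at most $\delta\varepsilon$ on every grid cube. Pair every grid point with every threshold in $\delta\varepsilon\mathbb Z\cap[-C-2,C+2]$.

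Let $N=\max\{N_\varepsilon,\lceil\log^2(1/\varepsilon)\rceil\}$, and choose an $\varepsilon$-approximant $\Phi_f\in\mathcal N_{N,d}$ for each $f$. By Lemma 3.2, these approximants produce at most $2^{(1+o(1))N^3/6}$ patterns on the chosen pairs. Two approximants with the same pattern differ by at most $\delta\varepsilon$ on the grid.

For each pattern, take the piecewise multilinear interpolant of one approximant with that pattern. Its values are convex combinations of values at neighboring grid points, so these interpolants form a $(1+2\delta)\varepsilon$-net. Hence $H_{(1+2\delta)\varepsilon}\le(1+o(1))N^3/6$. The entropy grows like a power of $1/\varepsilon$, so $N=N_\varepsilon$ for small $\varepsilon$. Therefore
$$H_{(1+2\delta)\varepsilon}\le(1+o(1))N_\varepsilon^3/6.\tag{5}$$

Letting $\delta\to0$ in (5) gives $\liminf\varepsilon^{d/s}N_\varepsilon^3/6\ge\kappa$. Combining (5) with (4) gives $\limsup\varepsilon^{d/s}H_\varepsilon\le\kappa$. Both limits therefore exist and equal $\kappa_{s,d}:=\kappa$. The formula for the optimal error follows by monotone inversion, and $\kappa_{1,1}=1$ by [13]. $\square$

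## 6. Conclusion

We have determined the capacity of ReLU networks with $N$ neurons to first order. The quantity $N^3/6+dN^2/2$ is their asymptotic VC dimension and, for $\log d=o(N)$, their memorization threshold on uniformly random data. In fixed dimension, the same $N^3/6$ bits are available on every well-separated data set and for the approximation of Hölder functions. The constructions rely on neurons that select a stored weight for some inputs and decode a weight for others. They require links beyond consecutive layers and weights of high precision. The exact constant for strictly layered networks remains open.
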